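# EXACT KERNEL WRAPPERS GAIN AT MOST A LINEAR FACTOR IN SVM CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goncharov, Muchnik and Shvartser turned feature selection for the linear SVM into a convex problem with a saddle point. We determine how much any such method can achieve with nonlinear kernels. A wrapper is a family of kernels and a penalty, indexed by a compact convex subset of $R^m$. We call it exact if, for all training sets and regularization constants, its criterion is convex, or if it is smooth and has only globally optimal stationary points.

We prove that the kernels of an exact wrapper, divided by their penalties, are dominated on zero-sum vectors by $200m$ times one kernel that does not depend on the data. The order $m$ is optimal. For simultaneously diagonalizable families the sharp factor is $m+1$. If such a family is a smooth immersion of a box, the mere absence of spurious local minima gives the factor $(m+1)(m+2)/2$.

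It follows that an exact wrapper needs $N/(200m)$ objects before its criterion, on average, scores $N$ orthogonal concepts as high as random labels. For interactions of fixed order $d$ among $n$ features, with one parameter per feature, this is of order $n^{d-1}$. A convex saddle point wrapper attains that order up to a logarithm.

## 1 Introduction

This work starts from the saddle point SVM of [1]. There each feature is multiplied by $\sqrt{z_j}$, and a price is charged for $\sum z_j$. The criterion is convex in $z$ on every training set, so greedy search can be replaced by an exact wrapped method. The construction uses the linear kernel. With nonlinear kernels the usual feature scaling criteria are not convex, and it is natural to look for a better scaling, kernel or penalty that restores exactness.

We show that every such repair has the same limit. An exact wrapper with $m$ parameters can improve on one fixed kernel by a factor of at most $200m$ (Theorem 1). No form of the kernels is assumed, and no bound on their derivatives, their rank or the number of objects. The linear wrapper of [1], restricted to a simplex, gains $m+1$, so it is optimal up to the constant. For interacting features, exactness with one parameter per feature lowers the sample size needed by the criterion by one power of $n$ and no more. Ordinary nonconvex scaling needs only a logarithmic sample.

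These are statements about exactness on all training sets. The training sets that violate it are used with a small constant $C$. We make no claim about typical data or about the test error of a particular algorithm.

Section 2 fixes the setting and proves a technical lemma. Section 3 contains the main theorem and its consequences. Section 4 treats diagonal families and local minima. Section 5 applies the results to interacting features. The central construction is proved in the Appendix.

## 2 SVM with a Parametrized Kernel

Let $X$ be a set of objects. A training set is a finite list $(x_i,y_i)\in X\times\{1,-1\}$, $i=1,\dots,l$, with repetitions allowed. A *wrapper* with $m\ge1$ parameters consists of:

- a nonempty compact convex set $Z\subset R^m$;
- positive semidefinite kernels $K_z$ on $X$, with $K_z(x,x')$ continuous in $z\in Z$;
- a continuous penalty $\Omega:Z\to(0,\infty)$.

For constants $C,A>0$ it minimizes over $Z$ the criterion

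$$\psi(z)=\max_{\lambda\in\Lambda}L(z,\lambda),\qquad L(z,\lambda)=\sum_i\lambda_i-\frac12\sum_{i,k}y_iy_k\lambda_i\lambda_kK_z(x_i,x_k)+A\,\Omega(z), \tag{1}$$

where $\Lambda=\{\lambda:\ 0\le\lambda_i\le C,\ \sum_i\lambda_iy_i=0\}$. Thus $\psi$ is the value of the soft margin SVM with intercept, plus the penalty.

In [1], $Z=[0,1]^n$, $K_z(x,x')=\sum_jz_jx^jx'^j$ and $\Omega=\sum_jz_j$. Adding a constant to $\Omega$ does not change the optimization problem, so positivity of $\Omega$ is no restriction. A constant $\Omega$ gives a wrapper without penalty.

Let $V$ be the space of finitely supported functions $u:X\to R$ with zero sum. Put

$$q_z(u)=\sum_{x,x'}u(x)u(x')K_z(x,x'),\qquad s_z(u)=\frac{q_z(u)}{\Omega(z)},\qquad s^*(u)=\max_{z\in Z}s_z(u).$$

We call $s^*(u)$ the *score* of $u$. The following lemma connects these forms with (1).

**Lemma 1.** *Let $u\in V$ be nonzero with rational values, and let $a>0$. There are a training set and constants $C,A>0$ for which $\psi$ equals a constant minus a positive multiple of*

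$$G(z)=q_z(u)-a\,\Omega(z). \tag{2}$$

**Proof.** Choose a positive integer $k$ such that $ku$ has integer values. Take $k|u(x)|$ copies of each $x$, labelled by the sign of $u(x)$. The point $\lambda=(C,\dots,C)$ lies in $\Lambda$, and there

$$\frac{\partial L}{\partial\lambda_i}=1-Ck\,y_i\sum_xu(x)K_z(x_i,x).$$

For small $C$ this is positive for all $i$ and $z$. By concavity the point maximizes $L(z,\cdot)$. Hence $\psi(z)=Cl-\frac12C^2k^2q_z(u)+A\Omega(z)$, and we take $A=\frac12C^2k^2a$. □

**Remark 1.** *For a balanced training set let $u=\frac1l\sum_iy_i\delta_{x_i}$. For small $C$, the minimum of $\psi$ is below $Cl$, the loss of the zero classifier, exactly when $2A<(Cl)^2s^*(u)$. So the score gives the highest price at which the wrapper still finds something in the data.*

## 3 Exact Wrapped Methods and Fixed Kernels

Feature scaling inside a nonlinear kernel was introduced in [2], [3]. Convexity is retained by linear combinations of kernels [4], including hierarchical ones with very many weights [5]. Mixed-integer formulations are given in [6]. Stationary points of particular nonconvex kernel criteria are studied in [7], [8]. Limitations of a fixed kernel go back at least to [9]. A reduction of distribution-free gradient learning to random features, with quantitative assumptions on the algorithm, is given in [10].

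If $q_z(u)$ is concave in $z$ and $\Omega$ is constant, the bound $m+1$ below is elementary: a nonnegative concave function on $Z$ is at most $m+1$ times its value at the centroid. Our subject is what remains true without concavity. The idea that a continuous choice of parameters is a topological restriction comes from nonlinear approximation [11]. We know of no earlier comparison between a general exact wrapper and a fixed kernel.

A point $z$ is *stationary* if the directional derivative of $\psi$ towards every point of $Z$ is nonnegative.

**Definition 1.** A wrapper is *exact* if one of the following holds.

a. For all training sets and all $C,A>0$, the criterion $\psi$ is convex.

b. $K_z$ and $\Omega$ are continuously differentiable in $z$, and for all training sets and all $C,A>0$, every stationary point of $\psi$ is a global minimizer.

**Definition 2.** The *gain* $\kappa$ of a wrapper is the least $c\ge1$ for which some probability measure $\mu$ on $Z$ satisfies

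$$s_z(u)\le c\int s_{z'}(u)\,d\mu(z')\qquad\text{for all }z\in Z,\ u\in V. \tag{3}$$

If there is no such $c$, then $\kappa=\infty$.

The integral is the quadratic form of the fixed kernel $\bar K=\int K_z/\Omega(z)\,d\mu(z)$. Each inequality in (3) is a closed condition on $\mu$, and the probability measures on $Z$ form a weakly compact set. Therefore a finite $\kappa$ is attained, and $\kappa$ is the supremum of the gains of the restrictions to finite subsets of $X$.

**Theorem 1.** *Every exact wrapper with $m$ parameters has gain $\kappa\le200m$.*

The main step does not involve exactness. It says that a large gain lets us assign to every parameter, continuously, data for which that parameter is a poor choice.

**Theorem 2.** *Let $X$ be finite and $\kappa\ge200m$. There is a continuous map $u:Z\to V$ such that*

$$s_z(u(z))<\frac{192m}{\kappa}\,s^*(u(z))\qquad\text{for all }z\in Z. \tag{4}$$

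Theorem 2 is proved in the Appendix. The next two lemmas show that an exact wrapper admits no such map.

**Lemma 2.** *Let the wrapper be exact and let $G$ be as in Lemma 1. For every $c<\max G$, the set $U=\{z\in Z:G(z)>c\}$ is contractible.*

**Proof.** In case a, $G$ is concave and $U$ is convex.

In case b, let $\pi_Z$ be the projection on $Z$ and put $d(z)=\pi_Z(z+\nabla G(z))-z$. Then $\langle\nabla G,d\rangle\ge\|d\|^2$. Also $d$ vanishes only at stationary points, which maximize $G$ by Lemma 1.

Fix $c<c'<\max G$. On the compact set $\{G\le c'\}$ we have $\|d\|\ge\eta$ for some $\eta>0$. By uniform continuity of $\nabla G$ there is $h\in(0,1]$ such that

$$G(z+\tau d(z))\ge G(z)+\tau\eta^2/2\qquad\text{if }G(z)\le c',\ 0\le\tau\le h.$$

Take a continuous $\varphi:R\to[0,1]$ equal to 1 on $(-\infty,c]$ and to 0 on $[c',\infty)$. Define $T(z)=z+h\varphi(G(z))d(z)$. On the segment from $z$ to $T(z)$ the function $G$ is at least $G(z)$. So $T$ is homotopic to the identity within $U$.

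While $G\le c$, each application of $T$ raises $G$ by at least $h\eta^2/2$. Hence some iterate $T^k$ maps all of $Z$ into $U$. The identity of $U$ is thus homotopic to a map that factors through the convex set $Z$. □

**Lemma 3.** *Let $X$ be finite and the wrapper exact. There is no continuous $u:Z\to V$ with $s_z(u(z))<s^*(u(z))$ for all $z$.*

**Proof.** Suppose there is one. Let $a(z)$ be the mean of the two sides of the inequality, and define

$$G_z(z')=q_{z'}(u(z))-a(z)\,\Omega(z').$$

Then $G_z(z)<0<\max G_z$, and $G_z$ depends continuously on $z$ in the uniform norm. Take a cube $Q\supset Z$ and put $G_z=G_{\pi_Z(z)}$ for $z\in Q$. Choose $\eta>0$ with $\max G_z>(2m+2)\eta$ for all $z$.

Triangulate $Q$ finely. For each simplex $\sigma$ choose a function $G_\sigma$ of the form (2), with rational $u$, that is at uniform distance less than $\eta$ from $G_z$ for all $z\in\sigma$. Put

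$$U_\sigma=\{z'\in Z:\ G_\sigma(z')>(2(m-\dim\sigma)+1)\eta\}.$$

These sets are nonempty, and contractible by Lemma 2. If $\tau$ is a proper face of $\sigma$, then $|G_\tau-G_\sigma|<2\eta$, so $U_\tau\subset U_\sigma$.

We can therefore build a continuous map $r:Q\to Z$ with $r(\sigma)\subset U_\sigma$ by induction on the dimension of $\sigma$. Indeed, the boundary of $\sigma$ is already mapped into $U_\sigma$, and contractibility lets us extend the map to $\sigma$.

Now $G_z(r(z))>0$ for all $z$. By Brouwer's theorem $r$ has a fixed point $z_0\in Z$. This contradicts $G_{z_0}(z_0)<0$. □

**Proof of Theorem 1.** The restriction of an exact wrapper to a finite subset of $X$ is exact. By Theorem 2 and Lemma 3 its gain is below $200m$. Take the supremum over finite subsets. □

### 3.1 Properties of the Gain

Let $\gamma(K)$ be the hard margin of a training set containing both classes, under a kernel $K$.

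**Proposition 1.** *For an exact wrapper there is one kernel $\bar K$ such that, on every such training set,*

$$\max_{z\in Z}\frac{\gamma(K_z)^2}{\Omega(z)}\le200m\,\gamma(\bar K)^2.$$

*If $K_z(x,x)\le\Omega(z)$ for all $x,z$, then $\bar K(x,x)\le1$.*

**Proof.** The number $4\gamma(K)^2$ is the minimum of the form of $K$ over differences of two probability vectors, one supported on each class. These differences belong to $V$, so (3) applies. The last statement follows from the definition of $\bar K$. □

So when the penalty bounds the squared radius, one ordinary SVM reproduces the best radius-margin bound $\Omega(z)/\gamma(K_z)^2$ of the wrapper up to the factor $200m$.

Theorem 2 also applies to methods that are not exact.

**Proposition 2.** *Let $X$ be finite and $\kappa\ge200m$. For every continuous rule $\rho:V\setminus\{0\}\to Z$ there is $u$ with $s_{\rho(u)}(u)<(192m/\kappa)\,s^*(u)$.*

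**Proof.** Take a fixed point of $z\mapsto\rho(u(z))$ and use (4). □

For a smooth family, any fixed number of projected gradient steps on $s_z(u)$, with a fixed start and step size, is such a rule.

**Example 1.** *Take the linear kernel of [1] on $X=\{1,-1\}^{m+1}$. Let $Z$ be the $m$-dimensional simplex $\{z\ge0,\ \sum z_j=1\}$, and let $\Omega=1$. The wrapper is convex. Any $\bar K$ equals $K_{\bar z}$ for some $\bar z\in Z$, and (3) says that $c\bar z_j\ge1$ for all $j$. Hence $\kappa=m+1$, and the order in Theorem 1 cannot be improved.*

**Remark 2.** *Theorem 1 holds for any convex loss $\ell$ that is differentiable at 0 with $\ell'(0)=-b<0$, such as the logistic or squared loss. Here exactness means that each criterion is convex, or is continuously differentiable with only global stationary points.*

*To see this, use the training set of Lemma 1 with $A=\frac12b^2C^2k^2a$. The tangent of $\ell$ at 0 bounds $\psi$ from below. The classifier $bCk\sum_xu(x)K_z(x,\cdot)$ bounds it from above. Together they give $\psi=Cl\,\ell(0)-\frac12b^2C^2k^2(G+o(1))$, uniformly in $z$, as $C\to0$. Lemma 3 needs only uniform approximations of $G$ with contractible superlevel sets, and the proof of Lemma 2 supplies these.*

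## 4 Diagonal Families and Local Minima

In this section $X$ is finite. A family is *diagonal* if some basis $e_1,e_2,\dots$ of $V$ diagonalizes all the forms $q_z$. On $X=\{1,-1\}^n$ this covers every kernel that depends only on the products $x^jx'^j$, since the characters $\chi_S(x)=\prod_{j\in S}x^j$ diagonalize it. Polynomial, Gaussian and Laplace kernels with scaled features are of this kind.

Discard the basis vectors of score zero and scale the others to score 1. With $c_t(z)=s_z(e_t)$ we have

$$s_z\Big(\sum_t\sqrt{\pi_t}\,e_t\Big)=\sum_t\pi_tc_t(z)\quad(\pi_t\ge0),\qquad\frac1\kappa=\max_\mu\min_t\int c_t\,d\mu. \tag{5}$$

**Theorem 3.** *An exact diagonal wrapper has $\kappa\le m+1$. The bound is attained for every $m$.*

**Proof.** Suppose $1/\kappa<\theta<1/(m+1)$. Applying (5) to point masses shows that the open sets $\{c_t<\theta\}$ cover $Z$. Since $Z$ has covering dimension at most $m$, there is a subordinate partition of unity $\pi_t(z)$ with at most $m+1$ nonzero terms at each point.

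Put $u(z)=\sum_t\sqrt{\pi_t(z)}\,e_t$. Then $s_z(u(z))<\theta$, while $s^*(u(z))\ge\max_t\pi_t(z)\ge1/(m+1)$. This contradicts Lemma 3. Example 1 attains the bound. □

A weaker requirement than exactness allows saddle points and forbids only spurious local minima. Kuiper [12] used the count of first and second derivatives to bound the dimension spanned by a tight immersion. We combine that count with Carathéodory's theorem. For neural networks, a related link between dimension and spurious valleys is given in [13].

The *joint criterion* of several training sets is the sum of their SVM values at a common $z$, plus one penalty $A\Omega(z)$.

**Theorem 4.** *Let $Z\subset R^m$ be a box with nonempty interior. Let $K_z$ and $\Omega$ be twice continuously differentiable, and let $z\mapsto s_z$ be an immersion into the space of quadratic forms on $V$. Put $D=(m+1)(m+2)/2$ and suppose $\kappa>D$.*

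*1. There are at most $D$ training sets and constants $C,A$ whose joint criterion has a local minimum that is not global.*

*2. If the family is diagonal, one training set suffices.*

**Proof.** We first choose finitely many vectors $e_t$ of score 1, and put $c_t(z)=s_z(e_t)$. We require that $z\mapsto(c_t(z))_t$ be an immersion, and that $\min_t\int c_t\,d\mu<1/D$ for every $\mu$.

In the diagonal case the basis above has these properties. In general, $\kappa>D$ gives for each $\mu$ a vector $e$ of score 1 with $\int s_z(e)\,d\mu<1/D$. This condition is open in $\mu$, so finitely many vectors suffice by compactness. We add further vectors until the values $s_z(e_t)$ determine the form $s_z$.

By the minimax theorem there is a probability vector $\pi$ for which $F_\pi=\sum_t\pi_tc_t$ is below $1/D$ on all of $Z$.

Next we make the maximum of $F_\pi$ nondegenerate. For any set $J$ of coordinates, the map $(z,\pi)\mapsto(\partial_jF_\pi(z))_{j\in J}$ is a submersion in $\pi$. Apply the parametric transversality theorem [14, Ch. 3] on each open face of $Z$, with $J$ the set of free coordinates, and also with one fixed coordinate added to $J$. For almost all $\pi$, every critical point on a face then has a nonsingular Hessian in the free coordinates and nonzero derivatives in the fixed ones.

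Perturb and normalize $\pi$ so that this holds, keeping $\max F_\pi<1/D$. Let $z_0$ maximize $F_\pi$. Any twice continuously differentiable function with the same gradient and Hessian at $z_0$ has a strict local maximum there.

Consider the probability vectors $\pi'$ for which $F_{\pi'}$ has that gradient and Hessian at $z_0$. They form a nonempty polytope, given by $1+m+m(m+1)/2=D$ equations and $\pi'\ge0$. Take a vertex that minimizes $F_{\pi'}(z_0)$. It has at most $D$ nonzero entries, so

$$F_{\pi'}(z_0)\le F_\pi(z_0)<1/D\le\max_t\pi'_t\le\max_ZF_{\pi'}.$$

Thus $z_0$ is a strict local maximum of $F_{\pi'}$ that is not global. Its value is positive, because $F_{\pi'}\ge0$.

The function $F_{\pi'}$ is a sum of at most $D$ terms $s_z(\sqrt{\pi'_t}\,e_t)$. In the diagonal case it is a single such term by (5). Replace the vectors in these terms by nearby rational ones. The resulting function $F$ has a local maximum $z_1$ near $z_0$ with $0<a=F(z_1)<\max F$.

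Then $\Omega\cdot(F-a)$ has the local maximum 0 at $z_1$ and takes positive values elsewhere. Apply the construction of Lemma 1 to each vector, with common $k$ and $C$. The joint criterion becomes a constant minus a positive multiple of $\Omega\cdot(F-a)$. □

We do not know whether the quadratic order in Theorem 4 is attained, or whether part 2 holds for families that are not diagonal.

## 5 Selection of Interacting Features

### 5.1 Concepts and Random Labels

A criterion used for selection should rate a true concept above noise. Let $p$ be a probability distribution on a finite $X$. Let $h_1,\dots,h_N:X\to\{1,-1\}$ be orthogonal in $L_2(p)$, with mean zero. The vector $u_t=h_tp\in V$ represents an unlimited sample labelled by $h_t$.

For even $l$, draw $l$ independent objects from $p$, and label half of them $1$ and the rest $-1$. This noise sample is represented by $\nu_l=\frac1l\sum_iy_i\delta_{x_i}$. Assume that some $u_t$ has positive score, and let $l^*$ be the least even $l$ with

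$$E\,s^*(\nu_l)\le\frac1N\sum_ts^*(u_t).$$

Below this sample size, noise has a higher expected score than the average concept. By Remark 1 it then survives, on average, a higher price $A$.

**Theorem 5.** *Every wrapper satisfies $l^*\ge N/\kappa$. In particular, an exact wrapper satisfies $l^*\ge N/(200m)$.*

**Proof.** Let $\phi$ be a feature map of $\bar K$, centered under $p$, and let $\bar s$ be the form of $\bar K$. Then $E\,\bar s(\nu_l)=E\|\phi\|^2/l$ and $\bar s(u_t)=\|E\,h_t\phi\|^2$. Since $s^*/\kappa\le\bar s\le s^*$, Bessel's inequality gives

$$E\,s^*(\nu_l)\ge\frac1l\,E\|\phi\|^2\ge\frac1l\sum_t\bar s(u_t)\ge\frac1{\kappa l}\sum_ts^*(u_t).\qquad\square$$

### 5.2 A Saddle Point Wrapper for Polynomial Kernels

The square root of [1] has an analog in every degree. We use it to show that Theorem 5 is nearly sharp.

Let $p$ be uniform on $\{1,-1\}^n$, and fix $1\le d\le n$. Take as concepts the $N=\binom nd$ characters $\chi_S$ with $|S|=d$, and put $\beta=2\ln(2N)+2$. Multiplying feature $j$ by $z_j^{\theta/2}$ in the interaction kernel of order $d$ gives

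$$K_z^\theta(x,x')=\sum_{|S|=d}\Big(\prod_{j\in S}z_j^\theta\Big)\chi_S(x)\chi_S(x').$$

**Theorem 6.** *1. Consider a kernel $\sum_{|\alpha|\le d}b_\alpha x^\alpha x'^\alpha$ on $R^n$ with $b_\alpha\ge0$. Multiply feature $j$ by $z_j^{1/(2d)}$, and take $Z=[0,1]^n$ and $\Omega=1+\sum_jz_j$. Then $L$ is convex-concave and has a saddle point, and the wrapper is exact.*

*2. For $K^{1/d}_z$ with this $Z$ and $\Omega$, we have $l^*\le(d+1)\beta N/n+2$.*

*3. For the ordinary scaling $K^1_z$, with $Z=\{z\in[0,1]^n:\sum z_j\le d\}$ and $\Omega=1$, we have $l^*\le e^d\beta+2$.*

**Proof.** 1. The form $q_z(u)$ is a nonnegative combination of the monomials $\prod_jz_j^{\alpha_j/d}$. Their exponents sum to at most 1, so they are concave. Hence $L$ is continuous and convex-concave on a product of compact convex sets. It has a saddle point [15], and $\psi$ is convex.

2. Put $M=\max_{|S|=d}\big(\sum_x\nu_l(x)\chi_S(x)\big)^2$. Each inner sum is the mean of $l$ independent signs. So $P(M>\tau)\le2Ne^{-l\tau/2}$, and integration gives $EM\le\beta/l$.

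The geometric mean is at most the arithmetic mean, which gives

$$\sum_{|S|=d}\prod_{j\in S}z_j^{1/d}\le\frac Nn\sum_jz_j.$$

Thus $s^*(\nu_l)\le MN/n$. Each concept $\chi_S$ has score at least $1/(d+1)$, as the indicator vector of $S$ shows. Comparing the two gives the bound.

3. Here $\sum_{|S|=d}\prod_{j\in S}z_j\le d^d/d!\le e^d$. So $s^*(\nu_l)\le e^dM$, and each concept has score 1. □

Table 1 collects the results. The fourth row assumes the smoothness and immersion hypotheses of Theorem 4.

**Table 1:** sample size $l^*$ for interactions of fixed order $d$, as $n\to\infty$.

| Method | Bound on $l^*$ |
|---|---|
| One fixed kernel | $\Omega(n^d)$ |
| Any exact wrapper with $n$ parameters | $\Omega(n^{d-1})$ |
| Convex scaling by $z_j^{1/(2d)}$ | $O(n^{d-1}\log n)$ |
| Diagonal wrapper with $n$ parameters and no spurious local minima | $\Omega(n^{d-2})$ |
| Ordinary scaling by $\sqrt{z_j}$ with a budget | $O(\log n)$ |

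The linear case $d=1$, treated in [1], is therefore the only order at which an exact wrapper with one parameter per feature reaches a logarithmic $l^*$.

## 6 Appendix/Proof of Theorem 2

We construct, continuously in $z$, a sum of $O(m)$ rank-one forms that exceeds a large multiple of $s_z$ in $m+1$ directions. That many directions allow a continuous choice of one of them.

The first lemma combines two known features of coverings: high multiplicity, as in Ostrand [16], and few earlier neighbors, as in the triangulations of Aharoni and Haxell [17].

**Lemma 4.** *Let $m\ge0$, $r\ge1$ and $\delta>0$. There is a finite sequence of closed boxes in $[0,1]^m$, with sides at most $\delta$ and repetitions allowed, such that:*

*a. every point lies in at least $r$ and at most $r+m$ boxes;*

*b. every box meets at most $r-1+2m$ earlier boxes.*

**Proof.** For $m=0$ take $r$ copies of the point. Suppose $B_1,\dots,B_M$ are given in dimension $m-1$.

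Choose pairwise disjoint finite sets $\Sigma_1,\dots,\Sigma_M\subset(0,1)$, one after another. Make $\Sigma_v$ so fine that each closed interval into which it cuts $[0,1]$ has length at most $\delta$ and contains at most one point of $\Sigma_1\cup\dots\cup\Sigma_{v-1}$. The new boxes are $B_v\times I$, where $I$ runs over the intervals of $\Sigma_v$. Order them by $v$, and then from left to right.

A number in $[0,1]$ lies in exactly one interval of each $\Sigma_v$, except for at most one $v$, where it lies in two. This proves a.

The box $B_v\times I$ meets at most one earlier box with the same $v$. For each $w<v$ with $B_w\cap B_v\ne\emptyset$, it meets $1+|I\cap\Sigma_w|$ boxes with index $w$. The numbers $|I\cap\Sigma_w|$ sum to at most 1. So the count of earlier neighbors rises by at most 2, which proves b. □

**Lemma 5.** *Let $S_z$ be symmetric matrices depending continuously on $z\in[0,1]^m$, each with at least $m+1$ positive eigenvalues. There is a continuous $u(z)$ with $u(z)^TS_zu(z)>0$ for all $z$.*

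**Proof.** By compactness, the $(m+1)$-st largest eigenvalue of $S_z$ is at least some $4\eta>0$. Choose a Lipschitz family of symmetric matrices $S'_z$ with $\|S'_z-S_z\|\le\eta$. Let $\Pi_z$ be the positive part of $S'_z-2\eta I$.

Taking the positive part is a projection on a convex cone, so $\Pi_z$ is Lipschitz. It has at least $m+1$ eigenvalues that are $\eta$ or more. The form of $S_z$ is positive on the nonzero vectors in the range of $\Pi_z$. It therefore suffices to find $\xi$ with $\Pi_z\xi\ne0$ for all $z$, and to put $u(z)=\Pi_z\xi$.

Divide the cube into $k^m$ equal cubes. Suppose $\|\xi\|\le1$ and $\Pi_z\xi=0$ at some point of a small cube with center $z'$. Then $\|\Pi_{z'}\xi\|=O(1/k)$. This confines $m+1$ orthogonal components of $\xi$ to size $O(1/k)$, so these $\xi$ fill volume $O(k^{-m-1})$. The union over all small cubes has volume $O(1/k)$. Letting $k\to\infty$ shows that almost every $\xi$ works. □

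**Proof of Theorem 2.** After rescaling, $Z\subset[0,1]^m$. Extend $s_z$ to the cube by $s_z=s_{\pi_Z(z)}$. This changes neither the set of forms nor the gain.

Pass to a complement in $V$ of the common null space of the forms, and write $s_z(u)=u^TP_zu$. Let $\mathcal P$ be the convex hull of the matrices $P_z$. It is compact and consists of all their averages. Choose $\bar P\in\mathcal P$ with $P_z\preceq\kappa\bar P$ for all $z$. It is positive definite.

Call a vector $g$ *admissible* if $gg^T\preceq P_z$ for some $z$. Every admissible $g$ satisfies

$$\langle g,u\rangle^2\le s^*(u),\qquad g^T\bar P^{-1}g\le\kappa. \tag{6}$$

*Step 1. Minimality of the gain.* Let $H$ be positive definite, with $H\preceq3P$ for some $P\in\mathcal P$. We claim that some admissible $g$ satisfies

$$g^TH^{-1}g\ge\kappa/3. \tag{7}$$

Let $c$ be the maximum over $z$ of the largest eigenvalue of $H^{-1/2}P_zH^{-1/2}$, and let $e$ be a corresponding unit eigenvector. Then $P_z\preceq cH\preceq3cP$ for all $z$, so $3c\ge\kappa$. The vector $g=\sqrt c\,H^{1/2}e$ is admissible and has $g^TH^{-1}g=c$. This proves (7).

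*Step 2. One vector for each box.* Put $R_z=\bar P+P_z$. These matrices are continuous and positive definite. Apply Lemma 4 with $r=2m$, with boxes so small that $R_z\preceq\frac43R_{z'}$ whenever $z,z'$ lie in one box. Each point lies in between $2m$ and $3m$ boxes, and each box meets fewer than $4m$ earlier ones.

Pick $z_v\in B_v$. Going through the boxes in order, define

$$H_v=R_{z_v}+\frac1{4m}\sum_{w<v,\ B_w\cap B_v\ne\emptyset}g_wg_w^T.$$

The last term is dominated by an element of $\mathcal P$. Hence $H_v\preceq3P$ for some $P\in\mathcal P$. By (7) we can choose an admissible $g_v$ with $g_v^TH_v^{-1}g_v\ge\kappa/3$.

*Step 3. Many large eigenvalues at every point.* We use a determinant as a potential, as in optimal design [18]. Fix $z$, and take boxes $v_1<\dots<v_{2m}$ that contain it. Put

$$F_k=\frac1{4m}\sum_{i\le k}g_{v_i}g_{v_i}^T,\qquad F_0=0,\qquad t=\frac\kappa{4m}\ge50.$$

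All these boxes meet one another, so $R_z+F_{k-1}\preceq\frac43H_{v_k}$. The determinant formula for a rank-one update gives

$$\frac{\det(R_z+F_k)}{\det(R_z+F_{k-1})}=1+\frac1{4m}\,g_{v_k}^T(R_z+F_{k-1})^{-1}g_{v_k}\ge1+\frac t4.$$

The matrix $R_z^{-1/2}F_{2m}R_z^{-1/2}$ has rank at most $2m$. Let $\mu_1\ge\dots\ge\mu_{2m}\ge0$ be its largest eigenvalues, padded with zeros if necessary. Multiplying the last inequality over $k$, and using (6) with $R_z\succeq\bar P$, we obtain

$$\prod_{i=1}^{2m}(1+\mu_i)\ge\Big(1+\frac t4\Big)^{2m},\qquad\sum_{i=1}^{2m}\mu_i\le2mt.$$

By the inequality of the means, the first $m$ factors have product at most $(1+2t)^m$. The others have product at most $(1+\mu_{m+1})^m$. Therefore

$$(1+2t)(1+\mu_{m+1})\ge(1+t/4)^2.$$

On the other hand, for $t\ge50$,

$$\Big(1+\frac t4\Big)^2-(1+2t)\Big(1+\frac t{64}\Big)=\frac{t(2t-97)}{64}>0.$$

So $\mu_{m+1}>t/64$. This means that

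$$\sum_{i=1}^{2m}g_{v_i}g_{v_i}^T-\frac\kappa{64}R_z \tag{8}$$

has at least $m+1$ positive eigenvalues.

*Step 4. The continuous choice.* Choose continuous functions $p_v:[0,1]^m\to[0,1]$ that equal 1 on $B_v$ and vanish outside a small neighborhood of it. Any $3m+1$ of the boxes have empty intersection. By compactness, the neighborhoods can be taken so small that at most $3m$ of the $p_v$ are nonzero at any point. Put

$$S_z=\sum_vp_v(z)\,g_vg_v^T-\frac\kappa{64}P_z.$$

This matrix is continuous in $z$ and dominates (8). So it has at least $m+1$ positive eigenvalues at every $z$. Lemma 5 gives a continuous $u(z)$ on which its form is positive. By (6),

$$\frac\kappa{64}\,s_z(u(z))<\sum_vp_v(z)\langle g_v,u(z)\rangle^2\le3m\,s^*(u(z)).$$

This is (4). □
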